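# A Short Proof of the Rate of Convergence for Logspline Density Estimation under Censoring and Truncation

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the theorem of Koo, Kooperberg & Park on logspline density estimation from left-truncated and right-censored data. The conditional density on a compact interval, where the probability of being at risk is bounded away from zero, is estimated using splines of order $q$ with dyadic knots. Suppose that the log-density is in a Besov space $\mathscr B_{\alpha pp'}$ with $p\ge2$ and $1/2<\alpha<q$, and that the spline space has dimension of order $n^{1/(2\alpha+1)}$. Then the estimate exists with probability tending to one, and its Kullback–Leibler loss is $O_P(n^{-2\alpha/(2\alpha+1)})$. The proof rewrites the fitting criterion as a sum of two relative entropies, one of which dominates the loss. It needs no information projection, no expansion of the likelihood and no uniform convergence of the product-limit estimator.

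*Key words:* Besov space, left-truncation, logspline, product-limit estimator, rate of convergence, relative entropy, right-censoring

## 1. Introduction

This paper gives a new proof of the main result, th. 3, of Koo *et al.* (1999). Let $X_1$ be a lifetime with density $f_X$, and let the pair $(C_1,T_1)$ of censoring and truncation times be independent of $X_1$. Set $Y_1=\min(X_1,C_1)$ and $\delta_1=I(X_1\le C_1)$. The data $(Y_i^o,\delta_i^o,T_i^o)$, $1\le i\le n$, are independent draws from the distribution of $(Y_1,\delta_1,T_1)$ given $Y_1\ge T_1$. We assume that $P(0\le X_1\le1)>0$, and we wish to estimate the density $f_{01}$ of $X_1$ given $0\le X_1\le1$. The estimate of Koo *et al.* maximizes a logspline likelihood in which the product-limit estimator takes the place of the empirical distribution.

For complete data, rates for such estimates go back to Stone (1990) and Barron & Sheu (1991). The usual proof compares the true density with its information projection on the model, and then compares the projection with the estimate. Barron & Sheu do this by locally inverting the map from parameters to moments. The simplest treatment known to us is that of Huang (2001), developed further by Huang & Su (2021), in which concavity and local quadratic bounds confine each maximizer to a small ball. Hou *et al.* (2026) and Klopp & Noskov (2026) study related estimates whose logarithms are bounded by a constraint. No such constraint is available here.

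For incomplete data, Koo *et al.* combined the lemmas of Barron & Sheu with three further tools: an auxiliary estimate with known weights, the uniform convergence of the product-limit estimator (Lai & Ying, 1991), and the atomic decomposition of Besov spaces (DeVore & Popov, 1988). We know of no other proof of their theorem.

Our argument is as follows. Choose a spline $h$ such that $f_{01}+h$ and the suitably scaled product-limit estimator give the same integral to every spline. The function $f_{01}+h$ is the midpoint of $f_{01}$ and its reflection $f_{01}+2h$. If the reflection is non-negative, it follows that maximizing the likelihood amounts to minimizing

$$K(s)=D(f_{01}\|e^s)+D(f_{01}+2h\|e^s) \tag{1.1}$$

over splines $s$, where $D$ is relative entropy. Both terms are non-negative, and at the minimizer the first dominates the loss. The loss is therefore at most $K(s)$ for any spline $s$ we care to choose. It remains only to find one good spline and to bound $E\|h\|_2^2$. Two textbook results are used for this: Jackson's inequality for splines and the isometry for counting process martingales.

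Several ingredients are borrowed. Haberman (1973) characterized the existence of log-linear estimates through a positive table with the same sufficient statistics as the data, and $f_{01}+h$ plays the part of that table. Treating the normalizing constant as a free parameter is due to Silverman (1982). Averaging with the true density occurs, in a different role, in Birgé & Massart (1993). The identity behind lemma 1 is the martingale representation of product-limit integrals (Gill, 1983; Akritas, 2000), which involves a transform studied by Efron & Johnstone (1990); we derive the version that we need. We have not found the use of (1.1) elsewhere.

Section 2 describes the logspline family and states the deterministic bound. The rate of convergence is stated in section 3, and section 4 contains all proofs.

## 2. Logspline densities

Integrals and norms are taken over $\mathscr T=[0,1]$, with respect to Lebesgue measure unless another measure is shown. The letter $M$ denotes a positive constant that may change between occurrences. It never depends on $n$ or on the resolution level $j$.

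### 2.1. Logspline densities with dyadic knots

Fix an integer $q\ge2$. For $j\ge0$, let $\mathscr S_j$ consist of the $q-2$ times continuously differentiable functions on $\mathscr T$ that are polynomials of degree less than $q$ between consecutive multiples of $2^{-j}$. These spaces increase with $j$. The dimension of $\mathscr S_j$ is $J=2^j+q-1$, so that $2^j\le J\le q2^j$.

The B-splines $B_1,\ldots,B_J$ form a basis of $\mathscr S_j$ and sum to one. Let $\Theta^0$ be the set of $\boldsymbol\theta\in\mathbb R^J$ with $\sum_k\theta_k=0$. The logspline densities are

$$f(\boldsymbol\theta)=\exp\Big\{\sum_k\theta_kB_k-\psi(\boldsymbol\theta)\Big\},\quad\boldsymbol\theta\in\Theta^0,$$

where $\psi(\boldsymbol\theta)$ makes the integral equal to one. Thus

$$s=u+\log f(\boldsymbol\theta) \tag{2.1}$$

is a one-to-one correspondence between splines $s\in\mathscr S_j$ and pairs $(u,\boldsymbol\theta)\in\mathbb R\times\Theta^0$.

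On an interval of length $2^{-j}$, the square of the orthonormal Legendre polynomial of degree $k$ is at most $2^j(2k+1)$. Since $\sum_{k<q}(2k+1)=q^2$, the Cauchy–Schwarz inequality gives

$$\|s\|_\infty\le q\sqrt J\,\|s\|_2,\quad\text{for }s\in\mathscr S_j. \tag{2.2}$$

### 2.2. A bound for logspline densities

For functions $f_1\ge0$ and $f_2>0$, which need not integrate to one, set

$$D(f_1\|f_2)=\int\{f_1\log(f_1/f_2)-f_1+f_2\},$$

with $0\log0=0$. For densities this is the Kullback–Leibler distance. From $1-1/x\le\log x\le x-1$ we get

$$0\le D(f_1\|f_2)\le\int\frac{(f_1-f_2)^2}{f_2}. \tag{2.3}$$

Set $g=\log f_{01}$. The first theorem involves no probability.

**Theorem 1**

*Suppose that $\|g\|_\infty\le b$. Let $\mu$ be a finite measure on $\mathscr T$, and let $h\in\mathscr S_j$ satisfy*

$$\int s\,(f_{01}+h)=\int s\,d\mu,\quad\text{for all }s\in\mathscr S_j. \tag{2.4}$$

*If $f_{01}+2h\ge0$ almost everywhere, then $\int\log f(\boldsymbol\theta)\,d\mu$ has a unique maximizer $\hat{\boldsymbol\theta}$ in $\Theta^0$. Moreover, for every $s\in\mathscr S_j$ with $\|s\|_\infty\le b$,*

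$$D(f_{01}\|f(\hat{\boldsymbol\theta}))\le3e^{3b}\|g-s\|_2^2+8e^b\|h\|_2^2.$$

## 3. Asymptotic results

Let

$$F(t)=P(X_1\le t\mid X_1\ge0),\qquad R(t)=P(T_1\le t\le Y_1),\qquad\pi=P(Y_1\ge T_1).$$

Note that $dF=F(1)f_{01}\,dt$ on $\mathscr T$. Write $\#(t)=\sum_iI(T_i^o\le t\le Y_i^o)$ for the number at risk at time $t$. The product-limit estimator of $F$ is

$$\hat F(t)=1-\prod_{i:\ 0\le Y_i^o\le t,\ \delta_i^o=1}\Big\{1-\frac1{\#(Y_i^o)}\Big\}.$$

The maximum incomplete likelihood estimator (MILE) of Koo *et al.* (1999) is $\hat f=f(\hat{\boldsymbol\theta})$, where $\hat{\boldsymbol\theta}$ maximizes

$$l(\boldsymbol\theta)=\frac1{\hat F(1)}\int\log f(\boldsymbol\theta)\,d\hat F \tag{3.1}$$

over $\Theta^0$.

To describe smoothness, let $\omega_q(g,t)_p$ be the supremum over $0<u\le t$ of the $L_p[0,1-qu]$ norm of the $q$th difference of $g$ with step $u$. For $\alpha<q$, the Besov space $\mathscr B_{\alpha pp'}$ consists of those $g\in L_p(\mathscr T)$ for which $t^{-\alpha}\omega_q(g,t)_p$ belongs to $L_{p'}((0,\infty),dt/t)$. Our assumptions are

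(A1) $\rho=\inf_{t\in\mathscr T}R(t)>0$; and

(A2) $g\in\mathscr B_{\alpha pp'}$, where $\frac12<\alpha<q$, $2\le p\le\infty$ and $0<p'\le\infty$.

**Theorem 2**

*Suppose that (A1) and (A2) hold. For every $n$ and $j$ there is an event $\Omega$ on which $\hat f$ exists and is unique, and such that*

$$P(\Omega^c)\le\frac{MJ^2}n,\qquad E\{D(f_{01}\|\hat f)\,I(\Omega)\}\le M\Big(J^{-2\alpha}+\frac Jn\Big). \tag{3.2}$$

*In particular, if $J\asymp n^{1/(2\alpha+1)}$, then $\hat f$ exists with probability tending to one and*

$$D(f_{01}\|\hat f)=O_P(n^{-2\alpha/(2\alpha+1)}).$$

*Remark 1.* Theorem 2 contains th. 3 of Koo *et al.* (1999). Our (A1) is their second assumption, and it implies their third, $\pi>0$. Their fourth and fifth assumptions are our (A2) with the narrower range $\frac12<\alpha<q-1+1/p$. Their th. 1 and th. 2 are intermediate results about the information projection, which we neither use nor reprove.

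*Remark 2.* As in the original theorem, the knots are non-random. Nothing is claimed about stepwise knot selection.

## 4. Proof of asymptotic results

*Proof of theorem 1.* Define $K$ on $\mathscr S_j$ by (1.1). By (2.4) and (2.1),

$$K(s)=K_0+2\int e^s-2\int s\,d\mu=K_0+2\{e^u-u\,\mu(\mathscr T)\}-2\int\log f(\boldsymbol\theta)\,d\mu, \tag{4.1}$$

where the finite constant $K_0$ does not depend on $s$. The middle expression shows that $K$ is continuous and strictly convex. Since $e^x-1-x\ge|x|-1$,

$$K(s)\ge D(f_{01}\|e^s)=\int f_{01}\{e^{s-g}-1-(s-g)\}\ge\int f_{01}|s-g|-1,$$

which tends to infinity with $\|s\|_1$. Hence $K$ has a unique minimizer $\hat s=\hat u+\log f(\hat{\boldsymbol\theta})$. The variables $u$ and $\boldsymbol\theta$ separate in (4.1), so $\hat{\boldsymbol\theta}$ is the unique maximizer of $\int\log f(\boldsymbol\theta)\,d\mu$. For every $s\in\mathscr S_j$,

$$D(f_{01}\|f(\hat{\boldsymbol\theta}))\le D(f_{01}\|f(\hat{\boldsymbol\theta}))+e^{\hat u}-1-\hat u=D(f_{01}\|e^{\hat s})\le K(\hat s)\le K(s).$$

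If $\|s\|_\infty\le b$, then $e^{-s}\le e^b$ and $|f_{01}-e^s|\le e^b|g-s|$. By (2.3),

$$K(s)\le e^b\big(\|f_{01}-e^s\|_2^2+\|f_{01}-e^s+2h\|_2^2\big)\le3e^{3b}\|g-s\|_2^2+8e^b\|h\|_2^2.$$

This proves theorem 1.

**Lemma 1**

*If (A1) holds and $f_{01}$ is bounded, then for every bounded measurable function $\phi$ on $\mathscr T$,*

$$E\Big(\int\phi\,d\hat F-\int\phi\,dF\Big)^2\le\frac Mn\|\phi\|_2^2,$$

*where $M$ does not depend on $\phi$.*

*Proof.* On $\mathscr T$ we have $1-F\ge R(1)\ge\rho$, so the hazard function $\lambda=F'/(1-F)$ of $X_1$ is bounded there. Let $N(t)$ be the number of uncensored observations in $[0,t]$, and set $\hat S(t)=1-\hat F(t-)$. Almost surely $N(0)=0$ and the jumps of $N$ have size one, so that $d\hat F=\hat S\,dN/\#$.

Let $(X_i^o,C_i^o,T_i^o)$ be the triple underlying the $i$th observation. The event $Y_1\ge T_1$ is the intersection of $X_1\ge T_1$ and $C_1\ge T_1$. Hence, given all the pairs $(C_i^o,T_i^o)$, the $X_i^o$ are independent, with hazard functions $\lambda(t)I(t\ge T_i^o)$ on $\mathscr T$. Take the filtration generated by these pairs and the events $\{X_i^o\le u\}$, $u\le t$. Then $\#$ and $\hat S$ are predictable, and $N$ has intensity $\#\lambda$. The martingale $W$ defined by $dW=dN-\#\lambda\,dt$ therefore satisfies the usual isometry

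$$E\Big(\int H\,dW\Big)^2=E\int H^2\,\#\lambda\,dt \tag{4.2}$$

for every bounded predictable $H$ (Andersen *et al.*, 1993, ch. II).

Set

$$m(t)=\frac1{1-F(t)}\int_t^1\phi\,dF,\qquad v=\phi-m.$$

Then $m(0)=\int\phi\,dF$, $m(1)=0$ and $m'=-v\lambda$ almost everywhere. Also $\|m\|_\infty\le M\|\phi\|_2$, so that $\|v\|_2\le M\|\phi\|_2$. Integrating $d\{(1-\hat F)m\}$ over $\mathscr T$ gives $\int\phi\,dF=\int m\,d\hat F+\int\hat Sv\lambda\,dt$. Since $\#\ge1$ at every jump of $N$, it follows that

$$\int\phi\,d\hat F-\int\phi\,dF=\int\hat Sv\Big(\frac{dN}{\#\vee1}-\lambda\,dt\Big)=\int\frac{\hat Sv}{\#\vee1}\,dW-\int\hat Sv\,I(\#=0)\,\lambda\,dt. \tag{4.3}$$

Apply (4.2) to the first term on the right and the Cauchy–Schwarz inequality to the second. Using $0\le\hat S\le1$, $\#/(\#\vee1)^2\le2/(\#+1)$ and $I(\#=0)\le1/(\#+1)$, we find that the second moment of (4.3) is at most

$$\int v^2(4\lambda+2\lambda^2)\,E\Big\{\frac1{\#(t)+1}\Big\}\,dt.$$

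Finally, $\#(t)$ is binomial with parameters $n$ and $r=R(t)/\pi\ge\rho$, so

$$E\Big\{\frac1{\#(t)+1}\Big\}=\int_0^1(1-r+rx)^n\,dx\le\frac1{n\rho}.$$

Lemma 1 follows.

The next lemma is standard. It rests on Jackson's inequality for splines (DeVore & Popov, 1988, sect. 4): for every $g\in L_2(\mathscr T)$ and $j\ge0$ there is an $s_j\in\mathscr S_j$ such that

$$\|g-s_j\|_2\le M\,\omega_q(g,2^{-j})_2, \tag{4.4}$$

where $M$ depends only on $q$.

**Lemma 2**

*If (A2) holds, then there are a constant $b$ and splines $s_j\in\mathscr S_j$ such that $\|g\|_\infty\le b$, $\|s_j\|_\infty\le b$ and $\|g-s_j\|_2\le MJ^{-\alpha}$ for all $j\ge0$.*

*Proof.* The modulus $\omega_q(g,t)_p$ is non-decreasing in $t$. Restricting the $L_{p'}$ norm in the definition of $\mathscr B_{\alpha pp'}$ to $[t,2t]$, and using $p\ge2$, we obtain $\omega_q(g,t)_2\le\omega_q(g,t)_p\le Mt^\alpha$. Thus the splines in (4.4) satisfy $\|g-s_j\|_2\le M2^{-j\alpha}\le MJ^{-\alpha}$. By (2.2), applied in $\mathscr S_{j+1}$,

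$$\|s_{j+1}-s_j\|_\infty\le M2^{-j(\alpha-1/2)}.$$

This is summable because $\alpha>1/2$. Hence the $s_j$ have a common bound $b$, and their $L_2$ limit $g$ has the same bound almost everywhere.

*Proof of theorem 2.* Take $b$ and $s_j$ from lemma 2. Let $\phi_1,\ldots,\phi_J$ be an orthonormal basis of $\mathscr S_j$ in $L_2(\mathscr T)$, and set

$$d\mu=\frac{d\hat F}{F(1)},\qquad h=\frac1{F(1)}\sum_{k=1}^J\Big(\int\phi_k\,d\hat F-\int\phi_k\,dF\Big)\phi_k.$$

Then (2.4) holds. Since $f_{01}\le e^b$, lemma 1 gives $E\|h\|_2^2\le MJ/n$.

Let $\Omega$ be the event that $2q\sqrt J\|h\|_2\le e^{-b}$. By Markov's inequality, $P(\Omega^c)\le MJ^2/n$. On $\Omega$, (2.2) gives $2|h|\le e^{-b}\le f_{01}$ almost everywhere, so theorem 1 applies. Moreover $\mu(\mathscr T)=\int(f_{01}+h)\ge1/2$, so (3.1) is well defined and is a positive multiple of $\int\log f(\boldsymbol\theta)\,d\mu$. Thus on $\Omega$ the MILE exists, is unique, and satisfies

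$$D(f_{01}\|\hat f)\le3e^{3b}\|g-s_j\|_2^2+8e^b\|h\|_2^2.$$

Taking expectations yields (3.2).

If $J\asymp n^{1/(2\alpha+1)}$, then $J^2/n\to0$ because $\alpha>1/2$, and both $J^{-2\alpha}$ and $J/n$ are of order $n^{-2\alpha/(2\alpha+1)}$. Markov's inequality now gives the last assertion, and theorem 2 is proved.
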